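# Neutral Cloning: Convergence to Nonconvex Safe Sets with Perturbed Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Several constrained Reinforcement Learning (RL) methods compute a safer nonparametric policy and then clone it into a Gaussian. When the safe set is not convex, the clone can average safe actions into unsafe ones. We ask when this failure is permanent. We first show that a smooth policy family has no nondegenerate unsafe local maximum, for any safe set, exactly when its densities satisfy a heat equation. Gaussians with learned covariance qualify, while Beta and fixed-variance policies do not. We then obtain global convergence to safety by adding a small perturbation that leaves the policy unchanged in expectation. Our setting is a finite-horizon problem with hard action constraints and finitely many states, each with its own Gaussian and positive initial value. With exact updates, the method converges to a safe deterministic policy for arbitrary measurable safe sets, rewards and transitions. The failure probability is exponentially small in the inverse perturbation variance. For safe sets defined by ReLU networks, we give a finite-batch bound whose iteration count is linear in the network size and logarithmic in the action dimension. The guarantees concern safety and near-monotone value, not reward optimality.

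## 1 Introduction

An RL agent that controls a physical system has to respect constraints on its actions. We consider constraints of the form

$$a\in K_s=\{a\in\mathbb R^d: C(s,a)\le B\},\tag{1}$$

where $C$ is a fixed cost function, for example a neural network. The initial policy will usually violate them with substantial probability.

SafeMPO (Mattick et al., 2026) approaches such constraints incrementally. Its E-step reweights the current policy to make it safer, and its M-step fits a Gaussian policy to the result. The convergence analysis of SafeMPO concerns the sequence of nonparametric E-steps. The next iteration, however, starts from the clone.

The difference matters when safe regions are separated by chasms, as in the example that motivates SafeMPO. Take two platforms, $K=[-2,-1]\cup[1,2]$, and the policy $\mathcal N(0,3/(2\log 2))$. Conditioning on $K$ gives a perfectly safe distribution. Cloning that distribution returns the original policy, whose mean lies in the chasm and whose actions are safe about 32% of the time.

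One might conclude that a unimodal policy cannot have a general guarantee on nonconvex safe sets. We show that it can. The Gaussian density solves the heat equation, so removing variance from the policy and adding the same amount of noise to its mean changes nothing on average. This *neutral* move lets the policy choose between platforms at no expected cost, and the ordinary update keeps the favorable outcomes.

We prove four results.

- Among smooth policy families, a heat equation is necessary and sufficient for the absence of nondegenerate unsafe local maxima (Theorem 1).
- For one state, isotropic Gaussians and a bounded smooth safe set, unperturbed cloning becomes safe for generic rewards and almost every initialization (Theorem 2).
- With a neutral perturbation and exact updates, full-covariance cloning converges to safety with high probability for arbitrary measurable safe sets. This holds in finite-horizon problems with finitely many states, one Gaussian per state, positive initial values and re-evaluated critics (Theorem 3).
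- Finite batches of rollouts suffice when the boundaries have bounded complexity, and this complexity enters the iteration count only through its logarithm (Theorem 4).

## 2 Related Work

Maximum a Posteriori Policy Optimization (MPO) (Abdolmaleki et al., 2018) alternates reweighting and cloning. CVPO (Liu et al., 2022) adds a cost constraint to the E-step, and SafeMPO replaces this constraint with a barrier on the safety improvement. Weighted maximum likelihood never decreases the expected weight (Dayan & Hinton, 1997), which is the basis of reward-weighted regression (Peters & Schaal, 2007). Štrupl et al. (2022) prove global convergence of that method without function approximation, and Russo (2026) interprets conditioning on success as a trust-region step. Monotonicity alone does not exclude the fixed point above. The tendency of maximum likelihood to average modes is well known in imitation learning (Ke et al., 2020).

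Fitting a Gaussian to accepted samples goes back at least to Kjellström & Taxén (1981), and reappears in the constrained cross-entropy method (Wen & Topcu, 2018). Recent theory treats full covariance adaptation on convex quadratics (Kimura & Akimoto, 2026), convergence of evolution strategies to local minima (Gissler, 2026), and consensus-based schemes on nonconvex objectives (Fornasier et al., 2026). We know of no earlier convergence theorem for a learned Gaussian on arbitrary measurable safe sets.

Random initialization and small perturbations are known to avoid strict saddles (Lee et al., 2019; Jin et al., 2017). We use the former in Theorem 2. Theorems 3 and 4 need a different argument, because saddles can be degenerate and plateaus can be exponentially flat.

Several of our tools come from other areas. The maximum principle for Gaussian smoothing is central to scale-space theory (Koenderink, 1984). Our perturbation is a step of stochastic localization (Eldan, 2013; Chen & Eldan, 2022). Our failure bound has the form of the fixation probability of Kimura (1962). Lemma 3 is in the spirit of perturbation theorems for elliptic measure (Fefferman et al., 1991).

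## 3 Neutral Cloning

We work with a finite state set $\mathcal S$, divided into layers, and actions in $\mathbb R^d$. Transitions $P(s'|s,a)$ lead to the next layer, and any missing probability ends the episode. Rewards $r(s,a)$ are nonnegative, and returns from every state lie in $[0,1]$. An action outside $K_s$ earns nothing and ends the episode. The sets $K_s$ and the functions $r,P$ need only be Borel measurable.

A policy assigns a nondegenerate Gaussian $\pi^s$ to each state. Writing $\pi(h)=\int h\,d\pi$, its values are

$$Q(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\pi^s(Q(s,\cdot))\le\pi^s(K_s).\tag{2}$$

This model includes the joint likelihood $P_\pi(O=1,S=1)$ of Mattick et al. (2026), with a hard safety likelihood and a fixed temperature $\alpha$. Given rewards $\bar r\le0$, let the episode survive a safe step with probability $e^{\bar r/\alpha}$, and pay 1 on completion.

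At one state, the E-step forms $q\propto(Q+\omega)\pi$ with a baseline $\omega\ge0$. The M-step is the split-KL step of SafeMPO with fixed multipliers $\alpha_1,\alpha_2\ge0$. In *whitened* coordinates, where $\pi=\mathcal N(0,I)$, it maximizes

$$\mathbb E_q[\log\mathcal N(z;\mu,\Sigma)]-\frac{\alpha_1}{2}\mu^\top\Sigma^{-1}\mu-\frac{\alpha_2}{2}\big(\operatorname{tr}\Sigma^{-1}-d+\log\det\Sigma\big).\tag{3}$$

With $\beta_i=1/(1+\alpha_i)$, $m=\mathbb E_qz$ and $S=\mathbb E_qzz^\top$, the solution is

$$\mu^+=\beta_1m,\qquad\Sigma^+=(1-\beta_2)I+\beta_2(S-\beta_1mm^\top).\tag{4}$$

### 3.1 Traps and Heat Equations

We first ask, for a single state, which policy families can defeat incremental improvement. Let $\pi_\theta$ be densities on $\mathbb R^d$, indexed by an open subset of a Euclidean space. We call the family *smooth* if $\theta\mapsto\pi_\theta$ is twice continuously differentiable as a map into $L^1$.

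**Definition 1** (Trap). *A parameter $\theta$ is a trap for $K$ if $\pi_\theta(K)<1$ and the function $\theta\mapsto\pi_\theta(K)$ has zero gradient and negative definite Hessian there.*

No method that takes sufficiently small steps and never lowers safety can leave the vicinity of a trap.

**Definition 2** (Heat Equation). *The family satisfies a heat equation at $\theta$ if, for some nonzero matrix $A\succeq0$ and some vector $v$,*

$$\sum_{i,j}A_{ij}\,\partial_i\partial_j\pi_\theta(a)+\sum_iv_i\,\partial_i\pi_\theta(a)=0\quad\text{for almost every }a.\tag{5}$$

**Example 3.1.** *Gaussians with learned mean and covariance satisfy a heat equation everywhere, since $\Delta_\mu\mathcal N(\mu,\Sigma+tI)=2\,\partial_t\mathcal N(\mu,\Sigma+tI)$.*

**Theorem 1.** *For a smooth family and any $\theta$, exactly one of the following holds.*

1. *The family satisfies a heat equation at $\theta$.*
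2. *$\theta$ is a trap for some Borel set $K$.*

*In the second case, $\pi_\theta(K)$ can be any prescribed $p\in(0,1)$. There are then also finite unions of boxes with traps arbitrarily close to $\theta$, at safety levels arbitrarily close to $p$.*

Proofs for this subsection and the next are in Appendix A. The theorem has two consequences for the choice of policy.

**Corollary 1.** *A smooth location-scale family on $\mathbb R$ with a positive continuous density has no trap for any safe set if and only if it is Gaussian or of Pearson type IV. The latter densities are proportional to $(1+x^2)^{-u}e^{w\arctan x}$ with $u>1/2$, and include the Student-t and Cauchy laws.*

**Corollary 2.** *For Beta policies, and for Gaussians with fixed covariance, every parameter is a trap for some safe set.*

On well-behaved instances, the Gaussian iteration needs no modification.

**Theorem 2.** *Let $K$ be the closure of a nonempty bounded open set with $C^1$ boundary, and let $\bar r$ be continuous. Consider the exact iteration that fits an isotropic Gaussian $\pi_{k+1}$ by maximum likelihood to*

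$$q_k(a)\propto\pi_k(a)\,\mathbf 1_K(a)\exp\big(\bar r(a)+\zeta_1^\top a+\zeta_2|a|^2\big).$$

*For almost every $\zeta\in\mathbb R^{d+1}$ and almost every isotropic $\pi_0$, we have $\pi_k(K)\to1$.*

Theorem 2 gives no rate, and Section 4 shows that unperturbed cloning can be exponentially slow. We now develop a method that needs neither smoothness, genericity nor isotropy.

### 3.2 Guaranteed Improvement Updates

Our analysis uses a single property of the E- and M-steps. For $\pi=\mathcal N(\mu,\Sigma)$ and $Q:\mathbb R^d\to[0,1]$, the whitened gradient of $\pi(Q)$ with respect to the mean is

$$\nabla_\pi Q=\mathbb E_{z\sim\mathcal N(0,I)}\big[Q(\mu+\Sigma^{1/2}z)\,z\big].$$

**Definition 3** (Improving Update). *Let $c\in(0,1]$. A possibly random update $\pi\mapsto\pi^+$ between nondegenerate Gaussians is $c$-improving, with possibly random error $e\ge0$, if*

$$\pi^+(Q)-\pi(Q)+e\ \ge\ \max\Big\{\pi(Q)\min\big(1,KL(\pi^+\|\pi)\big),\ \frac c2|\nabla_\pi Q|^2\Big\}.\tag{6}$$

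Informally, the update must gain value whenever it moves and whenever there is a gradient.

**Proposition 1.** *If $\pi(Q)>0$ and $0\le\omega\le\Omega$, the exact E-step followed by Eq. 4 is $c$-improving with $c=\beta_1/(1+\Omega)$ and $e=0$.*

**Remark 1.** *For one state, constant reward and a 0/1 cost, the E-step of SafeMPO maximizes $q(K)$ subject to $KL(q\|\pi)\le\varepsilon$. A maximizer is $q\propto(\mathbf 1_K+\omega)\pi$. Either $\omega=0$, or the constraint is tight and $\varepsilon\le\chi^2(q\|\pi)\le1/(4\omega^2)$. Proposition 1 therefore covers this E-step with $\Omega=1/(2\sqrt\varepsilon)$.*

### 3.3 Neutral Perturbation

For $\eta\in(0,1/2]$, we perturb $\pi=\mathcal N(\mu,\Sigma)$ to

$$\tilde\pi=\mathcal N\big(\mu+\sqrt\eta\,\Sigma^{1/2}\xi,\ (1-\eta)\Sigma\big),\qquad\xi\sim\mathcal N(0,I).\tag{7}$$

This step uses no information about rewards or constraints. Since $\mathbb E_\xi\tilde\pi=\pi$, it changes neither expected safety nor expected value. Its expected KL cost is $-\frac d2\log(1-\eta)$.

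---

**Algorithm 1** One sweep of neutral cloning

**for** each state $s$, from the last layer to the first, **do**

1. Let $Q(s,\cdot)$ be given by Eq. 2 under the current policy.
2. Perturb $\pi^s$ by Eq. 7, using a fresh $\xi$.
3. Apply a $c$-improving update for $Q(s,\cdot)$ to the perturbed Gaussian.

**end for**

---

Let $\pi_k^s=\mathcal N(\mu_k(s),\Sigma_k(s))$ and $V_k$ be the policy and its value after $k$ sweeps. Let $\mathcal F_k$ be the history at that time, and put $\lambda=c/(4\eta)$.

**Theorem 3.** *Run Algorithm 1 with error-free updates and $V_0(s)>0$ for all $s$. With probability at least*

$$1-\sum_{s\in\mathcal S}e^{-\lambda V_0(s)},$$

*the following hold at every state.*

1. *$\pi_k^s(K_s)\to1$.*
2. *$\Sigma_k(s)\to0$, and $\mu_k(s)$ converges to a safe action $\mu_\infty(s)\in K_s$.*
3. *$V_k(s)$ converges to the value of the deterministic policy $\mu_\infty$.*

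*Moreover, for all $s$, $k$ and $t>0$,*

$$\Pr\Big(\inf_{l\ge k}V_l(s)\le V_k(s)-t\ \Big|\ \mathcal F_k\Big)\le e^{-\lambda t}.\tag{8}$$

Neither bound depends on the dimension or on the shape of the safe sets.

The proof, in Appendix B, has two parts. First, the update turns the fair gamble of Eq. 7 into a favorable one, so that $e^{-\lambda V_k(s)}$ is a supermartingale. Second, a shrinking policy can remain partly unsafe only if the updates keep steering it onto an exceptional set, such as a boundary. Steering against the perturbation requires KL movement. By Eq. 6, such movement raises the value, and the value is bounded.

### 3.4 Implementation

The update can be computed from rollouts, without a critic.

**Proposition 2.** *Draw $n$ independent pairs $(a_i,W_i)$ with $a_i\sim\pi$, $W_i\in[0,1]$ and $\mathbb E[W_i|a_i]=Q(a_i)$. Apply Eq. 4 with $\alpha_2\ge1$ to the actions weighted by $W_i$, and keep $\pi$ if all weights vanish. This update is $\beta_1$-improving with $\mathbb Ee\le C_0\,d(d+\log n)/\sqrt n$, where $C_0$ is an absolute constant.*

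A rate requires some control of the boundary.

**Definition 4** (Regular Safe Set). *A set $K$ is $\Gamma$-regular, for $\Gamma\ge1$, if every nondegenerate $\pi=\mathcal N(\mu,\Sigma)$ and every $\rho>0$ satisfy*

$$\pi\big\{a:\ |\Sigma^{-1/2}(a-y)|\le\rho\text{ for some }y\in\partial K\big\}\le\Gamma\rho.$$

**Example 3.2.** *If $\partial K$ lies in a union of $N$ hyperplanes, then $K$ is $N$-regular. Suppose $C(s,\cdot)$ is a ReLU or leaky ReLU network with $U$ hidden units. Each activation pattern contributes at most $U+1$ hyperplanes to the boundary of Eq. 1, so $\log\Gamma=O(U)$.*

**Theorem 4.** *Let $\delta\in(0,1/2]$ and $p>0$. Assume that every $K_s$ is $\Gamma$-regular, that $V_0(s)\ge3p$ for all $s$, and that $\eta\le cp/(4\log(1/\delta))$. Set*

$$T=\Big\lceil\frac6\eta\log\frac{4d\Gamma}{p\delta}\Big\rceil,\qquad\Lambda=\frac{24}{p^2\eta^2}.$$

*Run $MT$ sweeps, with $M$ as below, and assume that the expected sum of all update errors is at most $p\delta$.*

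1. *If $M=\lceil2\Lambda/\delta\rceil$ and $k$ is drawn independently and uniformly from $\{T,2T,\dots,MT\}$, then $\mathbb E[1-\pi_k^s(K_s)]\le4\delta$ for every $s$.*
2. *If there is one state, $Q=\mathbf 1_K$ and $M=\lceil(1+\Lambda)\log(1/\delta)\rceil$, then the last iterate satisfies $\mathbb E[1-\pi_{MT}(K)]\le5\delta$.*

With the largest admissible $\eta$, the number of sweeps is $\mathrm{poly}(1/c,1/p,1/\delta)\cdot\log(2d\Gamma)$. In the second case the dependence on $1/\delta$ is polylogarithmic. If rollouts can be started from every state, Proposition 2 meets the error condition with a batch size polynomial in $|\mathcal S|$, $d$, $MT$, $1/p$ and $1/\delta$.

## 4 Examples

Two one-dimensional examples show the roles of the perturbation and of the hard likelihood.

**Many platforms.** Let $K=\{a:|a|\le N,\ \sin Na\ge0\}$, $Q=\mathbf 1_K$ and $\omega=0$. Consider Gaussians with $|\mu|\le2$ and $\sigma\in[1/4,4]$. Gaussian smoothing damps the $j$-th Fourier mode of the square wave by $e^{-(jN\sigma)^2/2}$, and the truncation at $|a|=N$ removes only a Gaussian tail. Hence $\pi(K)-1/2$, $m$ and $S-1$ are all $O(e^{-c_0N^2})$ for some $c_0>0$.

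From every start with $|\mu|\le1$ and $\sigma\in[1/2,2]$, exact unperturbed cloning therefore remains about 50% unsafe for a number of iterations of order $e^{c_0N^2}$. Since $\Gamma=O(N^2)$, Algorithm 1 reaches any fixed expected safety level below one in $O(\log N)$ sweeps.

**Graded likelihoods.** Suppose the safety likelihood takes two different values $\ell_1>\ell_2$ on unsafe costs, as the truncated exponential of SafeMPO does. Choose the cost so that the likelihood is $\ell_1$ on $[-1,1]$ and $\ell_2$ on $1<|a|<L$, with safe set $|a|\ge L$.

On the curve $\mu^2+\sigma^2=L$, the expected likelihood tends uniformly to $\ell_2$ as $L\to\infty$. At $\mathcal N(0,1)$ it exceeds $(\ell_1+\ell_2)/2$. For large $L$, no continuous improving path from $\mathcal N(0,1)$ crosses the curve. Inside the curve, safety is at most $1/L$ by Markov's inequality.

## 5 Discussion

Mattick et al. (2026) leave the choice of safety likelihood open. Our results identify a tradeoff. A graded likelihood gives a signal before any safe action has been sampled, but it can create real barriers. A hard likelihood allows global convergence to safety, but our finite-batch bound then depends polynomially on the inverse initial value. One could also find a safe action by rejection sampling. Our theorems say that the learning loop itself gets there, while it continues to optimize reward.

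The limit policy need not maximize reward, even locally. Eq. 8 only says that it is nearly as good as any given earlier policy. Our analysis does not cover parameters shared between states, an adaptively chosen reward temperature, or safe sets that change with the policy.

## 6 Conclusions and Future Work

We characterized the smooth policy families without traps as those that satisfy a heat equation. For Gaussians, this equation supplies a neutral perturbation, under which per-state cloning reaches arbitrary measurable safe sets with high probability. It remains open whether the sampling noise of the ordinary M-step can replace this perturbation with a comparable rate, and whether Theorem 2 extends to full covariance matrices.

## References

- Abdolmaleki et al. (2018). Maximum a posteriori policy optimisation. *ICLR*.
- Bobkov & Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*
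- Chen & Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Dayan & Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Fefferman, Kenig & Pipher (1991). The theory of weights and the Dirichlet problem for elliptic equations. *Ann. Math.*
- Fornasier, Huang, Klemenc & Malaspina (2026). From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.
- Gissler (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.
- Jin, Ge, Netrapalli, Kakade & Jordan (2017). How to escape saddle points efficiently. *ICML*.
- Ke et al. (2020). Imitation learning as f-divergence minimization. *WAFR*.
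- Kimura, M. (1962). On the probability of fixation of mutant genes in a population. *Genetics*.
- Kimura, R. & Akimoto (2026). Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.
- Kjellström & Taxén (1981). Stochastic optimization in system design. *IEEE Trans. Circuits Syst.*
- Lee et al. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Liu et al. (2022). Constrained variational policy optimization for safe reinforcement learning. *ICML*.
- Mattick, Seuß & Mutschler (2026). SafeMPO: constrained reinforcement learning with probabilistic incremental improvement.
- Peters & Schaal (2007). Reinforcement learning by reward-weighted regression for operational space control. *ICML*.
- Robbins & Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.
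- Russo (2026). Success conditioning as policy improvement. arXiv:2601.18175.
- Štrupl et al. (2022). Reward-weighted regression converges to a global optimum. *AAAI*.
- Wen & Topcu (2018). Constrained cross-entropy method for safe reinforcement learning. *NeurIPS*.

## A Proofs

*Proof of Theorem 1.* Suppose Eq. 5 holds, and integrate it over $K$. If $\theta$ is a critical point of $\pi_\theta(K)$, its Hessian $H$ satisfies $\operatorname{tr}(AH)=0$. Thus $H$ is not negative definite, and the two cases are exclusive.

Now consider the linear space of symmetric matrices

$$\mathcal H=\Big\{\int h\,\nabla^2\pi_\theta\ :\ h\in L^\infty,\ \int h\,\nabla\pi_\theta=0\Big\}.$$

Suppose $\mathcal H$ misses the open cone of negative definite matrices. Separation gives a nonzero $A\succeq0$ orthogonal to $\mathcal H$. The functional $h\mapsto\int h\operatorname{tr}(A\nabla^2\pi_\theta)$ then vanishes on the common kernel of the functionals $h\mapsto\int h\,\partial_i\pi_\theta$. It is therefore a linear combination of them, which is Eq. 5.

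Otherwise, some bounded $h$ has $\int h\nabla\pi_\theta=0$ and $\int h\nabla^2\pi_\theta\prec0$. Adding a constant changes neither integral, so we may assume $\pi_\theta(h)=0$. For small $t>0$, the function $p+th$ takes values in $[0,1]$. By Lyapunov's convexity theorem, any $[0,1]$-valued function can be replaced by an indicator without changing its integrals against finitely many given functions in $L^1(\mathbb R^d)$. Applying this to $\pi_\theta$ and its first two derivatives gives the set $K$.

Finally, choose finite unions of boxes $K_n$ with $\mathbf 1_{K_n}\to\mathbf 1_K$ almost everywhere. The associated functionals converge uniformly on compact subsets of $L^1$. Hence $\pi_\theta(K_n)\to\pi_\theta(K)$ in $C^2$ near $\theta$, and the nondegenerate maximum persists. $\square$

*Proof of Corollary 1.* Let $X$ have the base density $f$. By equivariance it suffices to consider $(\mu,\sigma)=(0,1)$. Differentiating $\mathbb Eh(\mu+\sigma X)$ shows that Eq. 5 is equivalent to

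$$\mathbb E[U(X)h''(X)+L(X)h'(X)]=0\quad\text{for all }h\in C_c^\infty.$$

Here $U(x)=A_{11}+2A_{12}x+A_{22}x^2$ is nonnegative and nonzero, and $L$ is affine. Equivalently, $(Uf)'=Lf+b$ for a constant $b$.

Test this identity against $\chi(x/R)/R$, where $\chi\in C_c^\infty$ and $\int\chi=1$. As $R\to\infty$, both terms containing $f$ vanish by dominated convergence. Hence $b=0$, and $(\log Uf)'=L/U$ wherever $U>0$.

If $U$ is constant, integrability makes $f$ Gaussian. If $U$ is quadratic without a real root, $f$ is of Pearson type IV. If $U$ has a double root, which we place at $0$, then $f\propto x^ue^{w/x}$ for $x>0$. A finite positive limit at $0$ forces $u=w=0$, contradicting integrability. Conversely, Gaussian and Pearson IV densities solve $(Uf)'=Lf$ with $U=1$ and $U=1+x^2$, respectively. Theorem 1 finishes the proof. $\square$

*Proof of Corollary 2.* In an exponential family with statistic $\tau$, Eq. 5 forces $\tau^\top A\tau$ to be affine in $\tau$. For $\tau(a)=a$, this gives $A=0$. For $\tau(a)=(\log a,\log(1-a))$, the limits $a\to0$ and $a\to1$ give $A_{11}=A_{22}=0$, so again $A=0$. $\square$

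*Proof of Theorem 2.* Write $\pi_\theta\propto e^{\theta^\top\tau}$ with $\tau=(a,|a|^2)$. For $\phi\in\mathbb R^{d+1}$, let $\Psi(\phi)$ be the parameter that matches the mean of $\tau$ under $q\propto\mathbf 1_Ke^{\bar r+\phi^\top\tau}$. The iteration is $\theta\mapsto\Psi(\theta+\zeta)$. The map $\Psi$ is smooth, with invertible derivative

$$D\Psi=\operatorname{Cov}_{\pi_{\Psi(\phi)}}(\tau)^{-1}\operatorname{Cov}_q(\tau).$$

Fixed points correspond to solutions of $\phi-\Psi(\phi)=\zeta$. By Sard's theorem, for almost every $\zeta$, the number $1$ is not an eigenvalue of $D\Psi$ at any fixed point. In particular, fixed points are isolated.

At a fixed point, the largest eigenvalue of $D\Psi$ is $\max_v\operatorname{Var}_q(v^\top\tau)/\operatorname{Var}_\pi(v^\top\tau)$. Moment matching gives $\sum_i\operatorname{Var}_q(a_i)=\sum_i\operatorname{Var}_\pi(a_i)$. This eigenvalue is therefore at least $1$, and hence exceeds $1$. For a $C^1$ map with everywhere invertible derivative, the initial points whose orbits converge to such fixed points form a null set (Lee et al., 2019). Exclude that set.

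Let $w$ be the bounded weight in the statement, and let $\ell=\log(\pi_{k+1}/\pi_k)$. Since $e^\ell-1\ge\ell$ and $\ell$ is affine in $\tau$,

$$\pi_{k+1}(w)-\pi_k(w)\ge\pi_k(w)\,\mathbb E_{q_k}\ell=\pi_k(w)\,KL(\pi_{k+1}\|\pi_k).$$

Thus $KL(\pi_{k+1}\|\pi_k)\to0$, and $\pi_k(K)$ is bounded away from zero. The sequence $(\mu_k,\sigma_k)$ is bounded because $K$ is. Any accumulation point with $\sigma>0$ is a fixed point. Since fixed points are isolated and the steps vanish, the orbit would converge to it, which we have excluded. Hence $\sigma_k\to0$.

Suppose $\pi_k(K)$ stays bounded away from $1$ along a subsequence. Then $\operatorname{dist}(\mu_k,\partial K)=O(\sigma_k)$. Along a further subsequence, $(K-\mu_k)/\sigma_k$ converges to a halfspace, and the continuous factor of $w$ becomes constant. So $(\mu_{k+1}-\mu_k)/\sigma_k$ converges to the mean of a standard Gaussian conditioned on a halfspace. This mean is nonzero, contradicting $KL(\pi_{k+1}\|\pi_k)\to0$. $\square$

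**Lemma 1.** *Let $\pi=\mathcal N(0,I)$, let $q$ have finite second moments, and suppose $\Sigma^+\succ0$ in Eq. 4. Then $\ell=\log(\pi^+/\pi)$ satisfies*

$$\mathbb E_q\ell\ge\max\{KL(\pi^+\|\pi),\ \beta_1|m|^2/2\}.$$

*Proof.* For every $\Sigma$, Eq. 3 is maximized at $\mu=\beta_1m$. What remains is $-\frac{1+\alpha_2}{2}(\log\det\Sigma+\operatorname{tr}\Sigma^{-1}\Sigma^+)$ plus a constant, which proves Eq. 4. Compare the maximizer with $(\beta_1m,I)$ and use that the penalties are nonnegative. This gives $\mathbb E_q\ell\ge\beta_1|m|^2/2$.

Let $J=(\Sigma^+)^{-1}$, so that $\ell=\frac12z^\top(I-J)z+z^\top J\mu^++\text{const}$. By Eq. 4,

$$S-\Sigma^+-\mu^+\mu^{+\top}=\beta_1(1-\beta_1)mm^\top+\alpha_2(\Sigma^+-I).$$

Consequently,

$$\mathbb E_q\ell-\mathbb E_{\pi^+}\ell=\tfrac12\beta_1(1-\beta_1)\,m^\top(J+I)m+\tfrac{\alpha_2}2\operatorname{tr}(\Sigma^++J-2I)\ge0.$$

Since $\mathbb E_{\pi^+}\ell=KL(\pi^+\|\pi)$, the claim follows. $\square$

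*Proof of Proposition 1.* Here $q$ has a density, so $\Sigma^+\succ0$. Put $Z=\pi(Q)+\omega\in[\pi(Q),1+\Omega]$. Then $m=\nabla_\pi Q/Z$, and

$$\pi^+(Q)-\pi(Q)=\pi\big((Q+\omega)(e^\ell-1)\big)\ge Z\,\mathbb E_q\ell.$$

Apply Lemma 1. $\square$

*Proof of Proposition 2.* Work in whitened coordinates. Let $Z,g,H$ be the expectations of $W,Wz,Wzz^\top$, and let hats denote their sample means. Thus $Z=\pi(Q)$ and $g=\nabla_\pi Q$, with $|g|\le1$. Set

$$\mathcal E=|\hat Z-Z|+|\hat g-g|+\|\hat H-H\|_F,\qquad R=\max_i|z_i|.$$

Then $\mathbb E\mathcal E^2\le15d^2/n$, and Gaussian concentration gives $\mathbb ER^4=O((d+\log n)^2)$.

We have $\Sigma^+\succeq I/2$, $|\mu^+|\le R$ and $\log\det\Sigma^+\le R^2$. The constant, linear and quadratic coefficients of $\ell$ therefore each have Euclidean norm at most $2(d+R^2)$. Lemma 1, applied to the weighted sample, and the bound $\hat Z\le1$ give

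$$\pi^+(Q)-\pi(Q)\ge\pi(Q\ell)\ge\max\{\hat Z\,KL(\pi^+\|\pi),\ \beta_1|\hat g|^2/2\}-2(d+R^2)\mathcal E.$$

This also holds when all weights vanish. Since $\hat Z\ge Z-\mathcal E$ and $|\hat g|^2\ge|g|^2-2\mathcal E$, Eq. 6 holds with $e=3(d+R^2)\mathcal E$. Cauchy–Schwarz bounds its expectation. $\square$

## B Convergence

Fix a state $s$ and drop it from the notation. Sweep $k+1$ perturbs $\pi_k$ to $\tilde\pi_k$ and updates this to $\pi_{k+1}$. Let $\Delta_k\ge0$ be the left side of Eq. 6 for that update. Let $E_k$ be the total error of all updates, at all states, in the first $k$ sweeps. For $p>0$, define

$$D_k=\min\big(1,KL(\pi_{k+1}\|\tilde\pi_k)\big),\qquad I_k=\mathbf 1\{V_j\ge p\text{ for all }j\le k\}.$$

Later updates in the sweep do not affect the value of $s$, so $V_{k+1}=\pi_{k+1}(Q)$. By Eq. 6,

$$V_{k+1}D_k\le\tilde\pi_k(Q)D_k+\big(V_{k+1}-\tilde\pi_k(Q)\big)_+\le2\Delta_k.$$

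Hence

$$I_{k+1}D_k\le\frac2p\,I_k\Delta_k.\tag{9}$$

If $D_k<1$, the formula for the Gaussian KL divergence and the inequality $t-1-\log t\ge\frac12\log^2t$ for $t\ge1$ give

$$\Sigma_{k+1}\preceq e^{-\eta+2\sqrt{D_k}}\,\Sigma_k,\qquad|\mu_{k+1}-\mu_k|\le\|\Sigma_k\|^{1/2}\big(|\xi_k|+\sqrt2\big).\tag{10}$$

**Lemma 2** (Value). *The process $e^{-\lambda(V_k+E_k)}$ is a supermartingale, and*

$$\mathbb E[\Delta_k\mid\mathcal F_k]\le\mathbb E[V_{k+1}+E_{k+1}-V_k-E_k\mid\mathcal F_k].\tag{11}$$

*Proof.* Consider one perturbation and update $\pi\mapsto\tilde\pi\mapsto\pi^+$ at any state $s'$, conditionally on everything before it. Let $Q$ be the critic at $s'$, and set

$$f(y)=\mathbb E_z\,Q\big(\mu+\sqrt{1-\eta}\,\Sigma^{1/2}(y+z)\big),\qquad b^2=\frac\eta{1-\eta}\le2\eta.$$

Then $\tilde\pi(Q)=f(b\xi)$ and $\nabla_{\tilde\pi}Q=\nabla f(b\xi)$. Also $\nabla^2f=\mathbb E[Q\cdot(zz^\top-I)]\preceq I$. For every $\xi'$, Taylor's theorem, Young's inequality and Eq. 6 give

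$$f(b\xi')\le f(b\xi)+\frac c2|\nabla f(b\xi)|^2+\frac{b^2}{c}|\xi'-\xi|^2\le\pi^+(Q)+e+\frac{|\xi'-\xi|^2}{2\lambda}.$$

We use the dual form of Talagrand's transport inequality (Bobkov & Götze, 1999). For bounded continuous $u$ and standard Gaussian $\xi$, it states that

$$\mathbb E\exp\Big(\inf_{\xi'}\big[u(\xi')+\tfrac12|\xi'-\xi|^2\big]\Big)\le\exp\mathbb Eu(\xi).$$

Take $u(\xi)=-\lambda f(b\xi)$. Since $\mathbb Ef(b\xi)=\pi(Q)$, we obtain

$$\mathbb E\,e^{-\lambda X}\le1,\qquad X=\pi^+(Q)+e-\pi(Q).$$

This step changes $V(s)$ by $w\,(\pi^+(Q)-\pi(Q))$, where $w\in[0,1]$ is the probability of reaching $s'$ from $s$. Because the states are layered, $w$ does not depend on the Gaussian at $s'$. The value plus the accumulated error therefore changes by at least $wX$. Jensen's inequality gives $\mathbb Ee^{-\lambda wX}\le1$, which proves the supermartingale property.

By neutrality, $\mathbb EX$ equals the expectation of the left side of Eq. 6, which is nonnegative. For $s'=s$ we have $w=1$, and that left side is $\Delta_k$. Summing over the updates of one sweep gives Eq. 11. $\square$

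**Lemma 3** (Steering). *Let $h:\mathbb R^d\to[0,1]$ be Borel, possibly chosen as a function of $\mathcal F_k$. There is an adapted process $(Y_j)_{j\ge k}$ with $I_j\pi_j(h)\le Y_j\le2I_j\pi_j(h)$ and*

$$\mathbb E[Y_{j+1}\mid\mathcal F_j]\le Y_j+\frac{11}{\eta^2}\,\mathbb E[I_{j+1}D_j\mid\mathcal F_j].\tag{12}$$

*In particular, for all $l\ge k$,*

$$\mathbb E[I_l\pi_l(h)]\le2\,\mathbb E[\pi_k(h)]+\frac{11}{\eta^2}\sum_{j=k}^{l-1}\mathbb E[I_{j+1}D_j].\tag{13}$$

*Proof.* Let $\psi(t)=2t-t^2$. On $[0,1]$ it is increasing and 2-Lipschitz, with $t\le\psi(t)\le2t$. We claim that any two nondegenerate Gaussians $\pi^\circ$ and $\pi$, with $\kappa=KL(\pi\|\pi^\circ)$, satisfy

$$\mathbb E_\xi\,\psi(\tilde\pi(h))\le\psi(\pi^\circ(h))+\frac{11}{\eta^2}\min(1,\kappa),\tag{14}$$

where $\tilde\pi$ is the perturbation of $\pi$. This is trivial for $\kappa>1$, so assume $\kappa\le1$.

Choose coordinates in which $\pi=\mathcal N(0,I)$ and $\pi^\circ=\mathcal N(v,J^{-1})$. Let $h=\sum_ih_i$ be the decomposition of $h$ by Hermite degree, and put $x^2=\|h_1\|^2+\|h_2\|^2$, with norms in $L^2(\pi)$. Mehler's formula gives $\tilde\pi(h)=\sum_i\eta^{i/2}h_i(\xi)$. Therefore

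$$\mathbb E_\xi\,\psi(\tilde\pi(h))=\psi(\pi(h))-\operatorname{Var}_\xi\tilde\pi(h)\le\psi(\pi(h))-\eta^2x^2.$$

The function $\ell=\log(\pi^\circ/\pi)$ is a quadratic polynomial with $\pi(\ell)=-\kappa$. If $t_i$ are the eigenvalues of $J$, then

$$2\kappa=v^\top Jv+\sum_i(t_i-1-\log t_i),\qquad\operatorname{Var}_\pi\ell=|Jv|^2+\frac12\sum_i(t_i-1)^2.$$

Since $\kappa\le1$, every $t_i$ is below $5$. The inequality $(t-1)^2\le2\max(1,t)(t-1-\log t)$ then gives $\operatorname{Var}_\pi\ell\le10\kappa$. Only $h_1$ and $h_2$ correlate with $\ell$, so

$$\pi(h)-\pi^\circ(h)=\pi\big((1-e^\ell)h\big)\le-\pi(\ell h)\le\sqrt{10\kappa}\,x+\kappa.$$

Combining these bounds and using $\eta\le1/2$,

$$\mathbb E_\xi\,\psi(\tilde\pi(h))-\psi(\pi^\circ(h))\le2\sqrt{10\kappa}\,x+2\kappa-\eta^2x^2\le\frac{10\kappa}{\eta^2}+2\kappa\le\frac{11\kappa}{\eta^2}.$$

This proves Eq. 14.

Now define $Y_j=I_j\,\mathbb E[\psi(\tilde\pi_j(h))\mid\mathcal F_j]$. Neutrality gives the two-sided bound on $Y_j$. Apply Eq. 14 with $\pi^\circ=\tilde\pi_j$ and $\pi=\pi_{j+1}$, and use $I_{j+1}\le I_j$:

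$$Y_{j+1}\le I_j\,\psi(\tilde\pi_j(h))+\frac{11}{\eta^2}I_{j+1}D_j.$$

Conditioning on $\mathcal F_j$ gives Eq. 12, and summing gives Eq. 13. $\square$

*Proof of Theorem 3.* Here $E_k=0$. Lemma 2 and the maximal inequality for nonnegative supermartingales give Eq. 8. In particular, $\inf_kV_k(s)>0$ at every state with the probability stated in the theorem. We show that the three conclusions hold almost surely on this event.

Fix $s$ and $p>0$, and let $\mathcal G_p=\{I_k=1\text{ for all }k\}$. By Eqs. 9 and 11,

$$\sum_{j\ge0}\mathbb E[I_{j+1}D_j]\le\frac2p.\tag{15}$$

Thus $D_j\to0$ almost surely on $\mathcal G_p$. By Eq. 10, $\Sigma_j\to0$ geometrically there. By the Borel–Cantelli lemma, $|\xi_j|\le j$ for all large $j$. So Eq. 10 also shows that $\mu_j$ converges to some $\mu_\infty$.

We next show that, for every Borel $h:\mathbb R^d\to[0,1]$,

$$\mathbb E\big[\mathbf 1_{\mathcal G_p}\,|\pi_l(h)-h(\mu_\infty)|\big]\to0.\tag{16}$$

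For continuous $h$, this follows from dominated convergence. For general $h$, fix $\epsilon>0$. By Eq. 15, we can choose $k$ so that the last term of Eq. 13 is at most $\epsilon$ for all $l$. Consider the finite Borel measure

$$\nu=\mathbb E[\pi_k]+\Pr(\mathcal G_p,\ \mu_\infty\in\cdot\,).$$

There is a continuous $h':\mathbb R^d\to[0,1]$ with $\nu(|h-h'|)\le\epsilon$. Eq. 13 gives $\mathbb E[I_l\pi_l(|h-h'|)]\le3\epsilon$ for all $l\ge k$. Hence the limit superior in Eq. 16 is at most $4\epsilon$, which proves Eq. 16.

Take $h=\mathbf 1_K$. On $\mathcal G_p$ we have $\pi_l(K)\ge V_l\ge p$, so Eq. 16 forces $\mu_\infty\in K$ almost surely on $\mathcal G_p$.

Now take $h=1-\mathbf 1_K$ and $k=0$ in Lemma 3. A nonnegative adapted process with $\mathbb E[Y_{j+1}\mid\mathcal F_j]\le Y_j+b_j$ converges almost surely if the $b_j\ge0$ are adapted and almost surely summable (Robbins & Siegmund, 1971). This applies by Eqs. 12 and 15. By Eq. 16, the limit is zero on $\mathcal G_p$. Since $1-\pi_j(K)\le Y_j$ there, we obtain $\pi_j(K)\to1$ almost surely on $\mathcal G_p$. Letting $p\downarrow0$ along a sequence proves the first two conclusions.

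Finally, each $V_k(s)$ is a bounded submartingale by Eq. 11, so it converges almost surely to some $V_\infty(s)$. Apply Eq. 16 to $r(s,\cdot)$ and to each $P(s'|s,\cdot)$, and pass to the limit in Eq. 2:

$$V_\infty(s)=r(s,\mu_\infty(s))+\sum_{s'}P(s'|s,\mu_\infty(s))\,V_\infty(s').$$

Backward induction over the layers identifies $V_\infty$ with the value of $\mu_\infty$. $\square$

*Proof of Theorem 4.* The assumptions imply $\eta\le1/2$, $T\ge16$ and $e^{-\lambda p}\le\delta$. Fix $s$, and write $F_l=\pi_l(K)$ and $u_l=\mathbb E[I_l(1-F_l)]$.

If $I_{MT}=0$, then either $E_{MT}>p$, or $V_j+E_j<2p\le V_0-p$ for some $j\le MT$. Markov's inequality and Lemma 2 therefore give

$$\Pr(I_{MT}=0)\le\delta+e^{-\lambda p}\le2\delta.\tag{17}$$

We now bound $u_l$ for $l=k+T$. Put $\rho=p\delta/(4\Gamma)$, and let $\mathcal B$ be the set of points within distance $\rho$ of $\partial K$ in the norm $|\Sigma_k^{-1/2}\cdot|$. Regularity gives $\pi_k(\mathcal B)\le p\delta/4$.

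Draw $a,a'$ independently from $\pi_l$. If $a\in K$ and $a'\notin K$, the segment between them meets $\partial K$. Then either $a\in\mathcal B$ or $|\Sigma_k^{-1/2}(a-a')|>\rho$. By Markov's inequality,

$$F_l(1-F_l)\le\pi_l(\mathcal B)+\min\Big\{1,\ \frac{2\operatorname{tr}(\Sigma_k^{-1}\Sigma_l)}{\rho^2}\Big\}.\tag{18}$$

Let $D=\sum_{j=k}^{l-1}D_j$. If $D\le\eta^2$, Eq. 10 and Cauchy–Schwarz give

$$\Sigma_l\preceq e^{-\eta T+2\eta\sqrt T}\,\Sigma_k\preceq e^{-\eta T/2}\,\Sigma_k.$$

By the choice of $T$, the last term of Eq. 18 is then at most $p\delta/2$. If $D>\eta^2$, that term is at most $1\le D/\eta^2$.

On $\{I_l=1\}$ we have $F_l\ge V_l\ge p$. Multiply Eq. 18 by $I_l$, take expectations, and apply Eq. 13 to $h=\mathbf 1_{\mathcal B}$:

$$p\,u_l\le p\delta+\frac{12}{\eta^2}\sum_{j=k}^{l-1}\mathbb E[I_{j+1}D_j].$$

With Eq. 9, this becomes

$$u_{k+T}\le\delta+\Lambda\sum_{j=k}^{k+T-1}\mathbb E[I_j\Delta_j].\tag{19}$$

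For the first claim, Eq. 11 gives $\sum_{j<MT}\mathbb E\Delta_j\le1+p\delta\le2$. Averaging Eq. 19 over $k=0,T,\dots,(M-1)T$ yields

$$\frac1M\sum_{i=1}^Mu_{iT}\le\delta+\frac{2\Lambda}M\le2\delta.$$

Adding Eq. 17 gives the bound $4\delta$.

For the second claim, $V_j=F_j$. Eq. 11 and $I_{j+1}\le I_j$ give

$$\mathbb E[I_j\Delta_j]\le u_j-u_{j+1}+\mathbb E[E_{j+1}-E_j].$$

Substituting this into Eq. 19 and rearranging,

$$u_{k+T}-\delta\le\frac\Lambda{1+\Lambda}(u_k-\delta)+\mathbb E[E_{k+T}-E_k].$$

Iterating $M$ times gives

$$u_{MT}\le\delta+e^{-M/(1+\Lambda)}+p\delta\le3\delta.$$

Adding Eq. 17 gives the bound $5\delta$. $\square$

## Additional Reference

- Koenderink (1984). The structure of images. *Biological Cybernetics*.
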